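# Information Propagation with Budgets and Bounded Settlement Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sponsor with at least two neighbours shares a fixed budget among the agents who spread her information through a directed acyclic network. Shi et al. proposed a mechanism that spends the whole budget and makes propagation strictly profitable, but it may revise a reward arbitrarily many layers later. We study how soon rewards can be made final. A mechanism has *delay* $h$ if each agent's reward is final once her own layer and the next $h-1$ layers have propagated. With nonnegative rewards that use the whole budget, we show that strict incentives on all such networks are impossible with delay 1 and possible with delay 2. For every $h\ge2$, the largest gain from propagation that can be guaranteed on networks of at most $n$ agents is a fraction $\exp(-\Theta(n/h^2+\log n))$ of the budget. Hence inverse-polynomial incentives are attainable exactly when the delay is $\Omega(\sqrt{n/\log n})$.

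## 1 Introduction

A sponsor who advertises through a social network rarely knows when the information will stop spreading. The people who helped her early would like to be paid before then. If she has also promised to hand out her entire budget, she faces a conflict. Whatever is left must go to someone if the propagation stops now, and it must still be available if the propagation continues.

Rewards for propagation have been studied in many settings, including lottery trees [5], multi-level marketing [6], the red balloon challenge [10] and transaction relaying [1]. The closest work is that of Shi et al. [11], whose model we use. Their budget distribution scheme passes money from each layer to the next. When every layer has at least two agents, a layer's rewards are final as soon as it has propagated. When a layer has a single agent, they take money back from earlier agents, who may be arbitrarily far away.

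Two later papers address false identities. Chen and Li [3] gave a lottery market in which full propagation is an equilibrium on a class of networks. Zheng et al. [12] gave a layer-based mechanism for agents with capacities, which spends the whole budget only asymptotically. Early payment has been studied for online auctions by Cole et al. [4]. We know of no earlier bound relating it to propagation incentives under exact budget balance.

Our contributions are as follows. They concern mechanisms with nonnegative rewards and exact budget balance, on directed acyclic networks where the sponsor has at least two neighbours.

- We show that the least delay compatible with strict propagation incentives is exactly 2. The unbounded revisions in [11] are therefore unnecessary.
- For every $h\ge2$, we construct a mechanism of delay $h$ in which withholding any nonempty set of invitations costs an agent at least a fraction $\exp(-O(n/h^2+\log n))$ of the budget. The mechanism does not know the number $n$ of agents in advance.
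- We prove that this is optimal up to the constant in the exponent. The exponential loss occurs even on trees with at least two agents in every layer, so no budget balanced, incentive compatible instance of the layer-by-layer scheme in [11] avoids it.

Our constructions use three known ideas. We balance the budget through a residual claimant, also called a sink (see Nath and Sandholm [9] and the references there). We use dominators [7], which appear as critical nodes in diffusion auctions [8]. We also use the stability of the first element of a set under a random order [2].

Section 2 gives the model and states the main theorem. Section 3 presents a mechanism of delay 2, and Section 4 treats longer delays. Section 5 proves the matching impossibility result, Section 6 discusses two practical issues, and Section 7 concludes.

## 2 The Model

A *network* $G$ is a finite directed acyclic graph whose vertices are a sponsor $S$ and agents reachable from $S$. The *depth* of an agent is her distance from $S$. The *layer* $L_l$ consists of the agents of depth $l$, with $L_0=\{S\}$. The depth of $G$ is the index of its last nonempty layer. We write $G[m]$ for the subgraph formed by the edges leaving $L_0\cup\dots\cup L_m$.

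As in [11], we assume $|L_1|\ge2$. A sole neighbour of the sponsor would receive the whole budget by staying silent.

An *$x$-cut* of $G$ is obtained by deleting some out-edges of agent $x$ and discarding the agents who become unreachable. It is *proper* if at least one edge is deleted. We use the following immediate facts throughout, where $l$ is the depth of $x$.

- An $x$-cut preserves $L_0,\dots,L_l$ and the out-edges of every surviving vertex other than $x$.
- No depth decreases. Hence for $a\le l$ and any $b$, the set of agents with depth in $(a,b]$ can only shrink.
- If $G'$ is an $x$-cut of $G$, then $G'[m]$ is determined by $G[m]$ and the deleted edges.

We normalize the budget to 1. A *mechanism* assigns a reward $r_i(G)$ to every agent $i$ of every network $G$. The first definition is from [11].

**Definition 1.** A mechanism is **individually rational** (IR) if all rewards are nonnegative, and **budget balanced** (BB) if they always sum to 1. It is **propagation incentive compatible** (PIC) if $r_i(G)\ge r_i(G')$ whenever $G'$ is an $i$-cut of $G$. It is **strongly PIC** (SPIC) if the inequality is strict for proper cuts.

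We add two definitions, which measure how soon rewards are final and how strong the incentives are.

**Definition 2.** A mechanism has **delay** $h\ge1$ if, for every $l\ge1$, the rewards of the agents in $L_l$ are determined by $G[l+h-1]$.

**Definition 3.** The **margin** of a mechanism at size $n$ is the infimum of $r_i(G)-r_i(G')$ over all networks $G$ with at most $n$ agents, all agents $i$ and all proper $i$-cuts $G'$. Let $\delta_h(n)$ be the supremum of this margin over all IR, BB and PIC mechanisms of delay $h$.

The most natural requirement is to settle each layer as soon as it has propagated. This cannot be met.

**Proposition 1.** *No IR and BB mechanism of delay 1 is SPIC. Moreover, $\delta_1(n)=0$ for $n\ge4$.*

*Proof.* Let $G$ have the edges $S\to A$, $S\to B$, $A\to C$ and $C\to D$, and let $G'$ be its proper $C$-cut. Since $G[1]=G'[1]$, agents $A$ and $B$ receive the same rewards in both networks. BB gives $r_C(G)+r_D(G)=r_C(G')$, so IR gives $r_C(G)\le r_C(G')$. Margin zero is attained by dividing the budget equally within $L_1$. ∎

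Our main result covers all other delays.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that, for all $h\ge2$ and $n\ge4$,*
$$c_1\Big(\frac n{h^2}+\ln n\Big)\le\ln\frac1{\delta_h(n)}\le c_2\Big(\frac n{h^2}+\ln n\Big).$$
*For each $h$, a single mechanism attains the upper estimate for all $n$.*

It follows from Theorems 2, 3 and 4 below.

## 3 A Starter Mechanism

We describe each of our mechanisms by a lottery with one winner, and pay every agent her probability of winning. The resulting mechanism is deterministic, IR and BB. A *random order* is obtained by giving each possible agent name an independent uniform priority in $[0,1]$.

Once all random choices are fixed, the lottery is a finite list of *stages* that agents may *claim*. The winner is the claimant of the first claimed stage.

**Lemma 1.** *Suppose that the following hold in every network $G$.*

1. *Each stage has at most one claimant, and some stage has one.*
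2. *If $x$ claims a stage in an $x$-cut of $G$, she claims it in $G$.*
3. *If $x$ claims a stage in $G$ and $y\ne x$ claims an earlier stage in $G$, then $y$ claims that earlier stage in every $x$-cut of $G$.*

*Then an agent $x$ who wins in an $x$-cut of $G$ also wins in $G$. In particular, the mechanism is PIC.*

*Proof.* Let $x$ win at some stage in an $x$-cut $G'$. By condition 2, she claims that stage in $G$. A different winner in $G$ would claim an earlier stage, by condition 1. By condition 3, that stage would also be claimed in $G'$, a contradiction. ∎

The last stage is always the following contest, which supplies the strict incentives.

> **The Final Contest**
>
> Draw independent positive integers $\tau$ and $t$, each equal to $k$ with probability $1/(k(k+1))$. Draw also a fair coin and a random order. If $L_\tau$ is empty, nobody claims the contest. Otherwise:
>
> 1. *If the coin shows heads or $\tau=1$:* set aside the first agent of $L_\tau$. List the out-edges of the other agents of $L_\tau$, agent by agent in the random order. If there is a $t$-th edge, the agent it leaves claims. Otherwise the agent set aside claims.
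> 2. *If the coin shows tails and $\tau\ge2$:* if $L_\tau=\{v\}$ and $v$ has at least $t$ out-edges, then $v$ claims. Otherwise the first agent of $L_{\tau-1}$ claims.

The contest satisfies condition 2. In case 1, the agent set aside has no influence on the outcome, and any other agent's cut only shortens her block of the list without moving its start. In case 2, the condition is clear for $v$. Suppose that the first agent of $L_{\tau-1}$ claims in one of her cuts. Layer $\tau$ of that cut is a nonempty subset of layer $\tau$ of $G$. If $v$ claimed in $G$, both layers would equal $\{v\}$ and $v$ would claim in the cut too, which is impossible.

In both of our lotteries, the earlier stages depend on $\tau$ but not on the other random choices of the contest. They can be claimed only by agents of depth less than $\tau$.

**Lemma 2.** *Suppose that such a lottery satisfies the conditions of Lemma 1. Let $i$ have depth $d$ in a network $G$ with $n$ agents. Suppose that, given $\tau=d$, no stage before the contest is claimed in $G$ with probability at least $\sigma$. Then every proper $i$-cut lowers her reward by at least $\sigma/n^6$.*

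*Proof.* By Lemma 1, it suffices to find an event of this probability on which $i$ wins in $G$ but not in the cut. Require that $\tau=d$ and that no earlier stage is claimed in $G$. As $d\le n-1$, this has probability at least $\sigma/n^2$.

If $|L_d|\ge2$, require also that the coin shows heads, that $i$ is not set aside, and that $t$ is the position of her last edge. If $|L_d|=1$, require tails and that $t$ is her out-degree. The required value of $t$ is at most $n(n-1)/2$, so it has probability at least $4/n^4$. The requirements on the coin and the order have probability at least $1/4$. On the resulting event, $i$ wins in $G$ and claims nothing in the cut. ∎

It remains to find a winner when the network ends before layer $\tau$.

> **The Starter Mechanism**
>
> 1. For each $k=1,\dots,\tau-1$, choose $L_k$ or $L_{k-1}$ by an independent fair coin, always choosing $L_1$ when $k=1$. The *keeper* of stage $k$ is the first agent of the chosen layer, if any, in an independent random order.
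> 2. The keeper claims stage $k$ if one of her cuts of $G$ has depth exactly $k$.
> 3. The stages $1,\dots,\tau-1$ are followed by the final contest.

**Theorem 2.** *The starter mechanism is IR, BB and SPIC, has delay 2, and has margin at least $4^{-n}/n^6$.*

*Proof.* We check the conditions of Lemma 1. If $G$ has depth $k<\tau$, the keeper of stage $k$ claims by deleting nothing. Otherwise the contest is claimed. This gives condition 1. Condition 2 holds because a keeper's cut preserves her layer, and an $x$-cut of an $x$-cut is an $x$-cut.

For condition 3, let $y$ claim stage $k$ through a cut $G_y$ of depth $k$. A claimant $x$ of a later stage has depth at least $k$, so her cut leaves $y$ the keeper. Moreover, $x$ is either absent from $G_y$ or in its last layer. Applying her cut to $G_y$ therefore leaves its depth equal to $k$.

An agent in $L_l$ can claim only stage $l$, stage $l+1$, or a contest with $\tau\in\{l,l+1\}$. These stages and all their predecessors are determined by $G[l+1]$. Hence the delay is 2.

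Finally, let $i$ have depth $\tau$, and consider a stage $k<\tau$.

- Suppose $|L_k|\ge2$. With probability at least $1/4$, the keeper lies in $L_k$ and off a fixed shortest path to $i$. All her cuts retain $i$, so they have depth greater than $k$.
- Suppose $L_k=\{v\}$. With probability $1/2$, the keeper lies in $L_{k-1}$. Each of her cuts either empties layer $k$, or retains $v$ and hence $v$'s out-neighbours in $L_{k+1}$. Neither outcome has depth $k$.

These events are independent across stages, so Lemma 2 applies with $\sigma=4^{-n}$. ∎

## 4 A General Scheme

The starter mechanism may lose a constant fraction of the remaining money at every layer. With a longer delay, one keeper can serve a whole *zone* of $2g$ layers, where $g=\lfloor h/4\rfloor$.

The danger is a keeper who can cut off the deeper network and still remain keeper, since PIC forces us to pay her even when she propagates. We draw the keeper from one of $g$ layers, in such a way that each dangerous keeper requires, on average, $\Omega(g)$ agents in the zone. A zone with $m$ agents then loses only a fraction $O(m/g^2)$ of the money.

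### 4.1 Nominating a Keeper

We say that $u$ *reaches* $v$ if there is a path, possibly trivial, from $u$ to $v$. We say that $u$ *dominates* $v$ if it lies on every path from $S$ to $v$. There is a tree rooted at $S$, the *dominator tree*, in which the ancestors of $v$, including $v$, are exactly its dominators [7].

Let $H$ be an acyclic graph in which $S$ reaches every vertex, and let $K$ be a nonempty set of vertices without out-edges. In the dominator tree of $H$, call a vertex *live* if it dominates a member of $K$. Call it *terminal* if it is live and reaches, in $H$, no other live child of its parent. By acyclicity, every live child reaches a terminal child of the same parent.

The *descent* starts at $S$ and repeatedly moves to the first terminal child in a random order $\rho$, until it arrives in $K$. Its choices are uniform and independent, because different vertices have disjoint sets of children.

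Call $u\ne y$ a *fork* of $y\in K$ if, in $H$, the vertex $u$ dominates $y$ and has an out-neighbour that reaches $K$ but does not reach $y$.

**Lemma 3.** *If $y$ has $f$ forks, the descent ends at $y$ with probability at most $2^{-f}$.*

*Proof.* Let $u$ be a fork. There is a path $P$ from $u$ to some $y'\in K$ on which no vertex after $u$ reaches $y$. Any dominator of $y'$ that does not dominate $u$ lies on $P$ after $u$. Otherwise, a path to $u$ that avoids it, followed by $P$, would avoid it.

Suppose first that $u$ does not dominate $y'$. Let $c$ and $c'$ be the children of their lowest common ancestor that dominate $u$ and $y'$, respectively. Both are live. Since $c'$ lies on $P$, the vertex $c$ reaches $c'$ and is not terminal. The descent therefore never arrives at $y$.

Suppose instead that $u$ dominates $y'$. Let $c$ and $c'$ be the children of $u$ that dominate $y$ and $y'$. Since $c'$ lies on $P$ after $u$, it does not reach $y$, and so it does not reach $c$. Hence $u$ has a terminal child other than $c$, and the descent moves from $u$ to $c$ with probability at most $1/2$. Multiplying over the forks proves the lemma. ∎

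Fix a zone of depths $(a,b]$, where $b=a+2g$, and an integer $\ell\in(a,a+g]$. A path starting in $L_\ell$ is *admissible* if every run of consecutive vertices deeper than $\ell$ has at most $b-\ell$ vertices. It is *direct* if, in addition, all its vertices after the first are deeper than $\ell$.

> **Nomination Algorithm**
>
> **Input:** $G$, the zone $(a,b]$, the index $\ell$, and independent random orders $\pi,\rho$.
>
> 1. Let the *pool* $Z$ be the set of agents with depth in $(\ell,b]$. If $|Z|<g$, there is no nominee. Otherwise let $z$ be the first member of $Z$ in $\pi$.
> 2. Let $K_0$ be the set of agents in $L_\ell$ with a direct path to $z$. Let $K\supseteq K_0$ be the set of those with an admissible path to $z$.
> 3. If $|K_0|=1$, nominate its member. Otherwise nominate the result of the descent on $H=G[\ell-1]$ and $K$, using $\rho$.

The pool is exactly the set of ends of nontrivial direct paths, so $K_0$ is nonempty. Admissible paths never go deeper than $b$, so the nominee is determined by $G[b]$.

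**Lemma 4.** *If $x$ is the nominee in an $x$-cut $G'$ of $G$, then she is the nominee in $G$.*

*Proof.* Mark the objects computed in $G'$ with primes. Since $x\in L_\ell$, we have $H'=H$ and $Z'\subseteq Z$. Every direct path from an agent other than $x$ survives in $G'$.

If $z\ne z'$, then $z\notin Z'$. Hence $K_0=\{x\}$, and $x$ is nominated.

If $z=z'$, then $K_0'\subseteq K_0\subseteq K_0'\cup\{x\}$. When $|K_0'|=1$, this gives $K_0=K_0'=\{x\}$. Otherwise both networks use the descent, and $x\in K'$. An admissible path to $z$ in $G$ that passes through $x$ can be continued from $x$ along her admissible path in $G'$. Thus $K=K'$, and the two descents agree. ∎

We now bound the expected number of dangerous nominees. Let $i$ be an agent deeper than $b$. Her dominators all lie on a shortest path to her, so each layer contains at most one. Let $x_1,\dots,x_m$ be those with depths $a<l_1<\dots<l_m\le a+g$. By acyclicity, $x_j$ dominates $x_k$ for $j<k$.

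Let $G_k$ be the $x_k$-cut that deletes exactly her edges to agents who reach $i$. Two facts follow from domination and acyclicity.

- **(A)** Every $x_k$-cut of $G$ that does not contain $i$ is an $x_k$-cut of $G_k$.
- **(B)** For $j<k$, the network $G_j$ does not contain $x_k$, and so it is a subgraph of every $x_k$-cut of $G$.

Let $W_k$ be the set of agents whose depth in $G_k$ lies in $(a,b]$, and let $W_0=\emptyset$. By (B), these sets increase with $k$, and they all lie in the same zone of $G$. Let $q_k$ be the probability that $x_k$ is the nominee in $G_k$ when $\ell=l_k$.

**Lemma 5.** *For every $s\le m$, we have $\sum_{k\le s}q_k\le2+4|W_s|/g$.*

*Proof.* The first $l_k$ layers of $G_k$ are those of $G$. So when comparing a depth in $G_k$ with $l_k$, we may measure it in $G$. In particular, the pool of $G_k$ is
$$Z_k=W_k\setminus(L_{a+1}\cup\dots\cup L_{l_k}).$$
Consider only the indices $k\le s$ with $|Z_k|\ge g$, since $q_k=0$ for the others. Let $z_k$ be the first member of $Z_k$ in $\pi$.

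Along this sequence of pools, each agent of $W_s$ enters at most once and leaves at most once. Consecutive pools $Z,Z'$ have different first members with probability $|Z\triangle Z'|/|Z\cup Z'|\le|Z\triangle Z'|/g$. The expected number of distinct agents among the $z_k$ is therefore at most $1+2|W_s|/g$.

Fix $\pi$ and one such agent $z$. Let $I$ be the set of indices $k$ for which $z_k=z$ and $x_k$ has an admissible path to $z$ in $G_k$, with $\ell=l_k$. A nominee always has such a path. It thus suffices to show that the nomination probabilities over $\rho$ sum to at most 2 on $I$. Take $j<k$ in $I$, and consider the nomination in $G_k$.

*First, $K_0\ne\{x_k\}$.* Agent $z$ has depth at most $b$ in $G_j$. By (B), the same holds when $x_k$ deletes all her edges. A shortest path to $z$ in that network contains a direct path from a member of $L_{l_k}$ other than $x_k$. Hence $x_k$ can be nominated only by the descent.

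*Second, $x_j$ is a fork of $x_k$.* Let $Q$ be the admissible path from $x_j$ to $z$ in $G_j$. By (B), it lies in $G_k$. Depth rises by at most one along an edge, and $z$ is deeper than $l_k$. So $Q$ has a first vertex $y$ of depth $l_k$, and its part up to $y$ lies in $H=G[l_k-1]$.

Each run of $Q$ deeper than $l_k$ lies inside a maximal run deeper than $l_j$. Within that run, it is preceded by vertices of all the depths $l_j+1,\dots,l_k$. It therefore has at most $(b-l_j)-(l_k-l_j)=b-l_k$ vertices, which shows that $y\in K$. The second vertex of $Q$ reaches $y$ in $H$. By the definition of $G_j$ it does not reach $i$, and hence it does not reach $x_k$. This makes $x_j$ a fork of $x_k$.

By Lemma 3, the $f$-th smallest index in $I$ contributes at most $2^{-(f-1)}$. These contributions sum to at most 2. ∎

### 4.2 The Zone Scheme

Lemma 5 gives no useful bound for a zone with many more than $g^2$ agents. We handle such zones by marking a few agents at random as *volunteers*. The marking is part of the lottery and is not a choice made by the agents. From now on, assume $h\ge4000$, so that $g\ge1000$.

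> **The Zone Scheme**
>
> 1. If $\tau=1$, use only the final contest. Otherwise let $J=\max\{0,\lfloor(\tau-3)/(2g)\rfloor\}$. Zone 0 is $L_1$. For $1\le j\le J$, zone $j$ consists of the depths $(a_j,b_j]$, where $b_j=\tau-2-2g(J-j)$ and $a_j=b_j-2g$.
> 2. Make each possible agent a volunteer independently with probability $p=32/g^2$.
> 3. The keeper of zone 0 is the first agent of $L_1$ in an independent random order.
> 4. For each $j\ge1$, independently draw $\ell_j$ uniformly from $\{a_j+1,\dots,a_j+g\}$ and orders $\pi_j,\rho_j$. If zone $j$ contains a volunteer, its keeper is the shallowest one, with ties broken by $\pi_j$. Otherwise its keeper is its nominee, if there is one.
> 5. Call zone $j$ *closing* if $j<J$ and zone $j+1$ has no keeper, or if $j=J$ and $L_\tau$ is empty. Agent $x$ claims zone $j$ if, in some $x$-cut of $G$, she is its keeper and it is closing.
> 6. The first stage is zone 0. Each zone $j=1,\dots,J$ then gives two stages, the first for claims by non-volunteers and the second for claims by volunteers. The final contest comes last.

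If $J\ge1$, then $1\le a_1\le2g$. If $J=0$, then $\tau\le2g+2$.

### 4.3 Properties of the Zone Scheme

**Theorem 3.** *For $h\ge4000$, the zone scheme is IR, BB and SPIC, has delay $h$, and has margin at least $\exp(-1200n/h^2)/(2n^6)$.*

*Proof.* When $\tau=1$, there is only the contest, which is determined by $G[1]$, and Lemma 2 applies with $\sigma=1$. So assume $\tau\ge2$.

**Incentive compatibility.** A non-volunteer who claims zone $j\ge1$ is its nominee in $G$, by Lemma 4. A volunteer who claims it is its first volunteer in $G$, because her cut preserves all layers up to her own. The keeper of zone 0 is unaffected by cuts. Thus each stage has at most one claimant.

If some zone is closing, the first closing zone has a keeper, who claims it by deleting nothing. Otherwise the contest is claimed. This proves condition 1 of Lemma 1. Condition 2 follows from step 5, since an $x$-cut of an $x$-cut is an $x$-cut.

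For condition 3, let $y$ claim zone $j$ through a cut $G_y$, and let $x\ne y$ claim a later stage. We must show that, after a cut by $x$ is applied to $G_y$, zone $j$ is still closing and still has keeper $y$. This is trivial if $x$ is absent from $G_y$. Otherwise let $d$ be her depth in $G_y$, which is at least her depth in $G$. Put $\lambda=\ell_{j+1}$ if $j<J$, and $\lambda=\tau-1$ if $j=J$. We show that $d\ge\lambda$.

- If $x$ claims the contest, then $d\ge\tau-1\ge\lambda$.
- If $x$ is a non-volunteer claiming zone $j'>j$, then $d\ge\ell_{j'}\ge\lambda$.
- Suppose that $x$ is a volunteer claiming zone $j'\ge j$. If $j'=j$, then $y$ is a non-volunteer, so zone $j$ of $G_y$ has no volunteer and $d>b_j$. This settles the case $j=J$. If $j<J$, we have $d>a_{j+1}$ whether $j'=j$ or $j'>j$. Zone $j+1$ of $G_y$ has no keeper, and hence no volunteer. Therefore $d>b_{j+1}\ge\lambda$.

For $j\ge1$, we have $\lambda>b_j$, so the cut by $x$ preserves $G_y[b_j]$ and hence the keeper of zone $j$. For $j=0$, it preserves $L_1$. Since $d\ge\lambda$, the cut can only shrink zone $j+1$ and its pool when $j<J$, and can only shrink $L_\tau$ when $j=J$. Zone $j$ therefore remains closing.

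**Delay.** For $j\ge1$, all stages up to those of zone $j$ are determined by $G[a_j+4g]$, and an agent who can claim zone $j$ has depth at least $a_j+1$. The claim on zone 0 is determined by $G[4g]$. All stages are determined by $G[\tau]$, and an agent who can claim the contest has depth at least $\tau-1$. So whether an agent of depth $l$ wins is determined by $G[l+4g-1]$, and $4g\le h$.

**Margin.** Fix $G$ and an agent $i$, and condition on $\tau$ being her depth. In any cut that contains $i$, all layers up to $\tau$ are nonempty. Every pool then has at least $g$ agents, and no zone is closing. A claimant of a zone must therefore use a cut that removes $i$, and so must dominate $i$. In particular, zone 0 is claimed with probability at most $1/2$.

Fix a zone $j\ge1$. Let $n_j\ge2g$ be its number of agents in $G$, and use the notation of Lemma 5. Suppose that a non-volunteer $x_k$ claims the zone. Then $\ell_j=l_k$, and she is the nominee in $G_k$ by (A) and Lemma 4. By (B), the zone in her cut contains $W_{k-1}$, so $W_{k-1}$ has no volunteer.

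Let $F_j$ be the event that these three things happen for some $k$, or that some dominator of $i$ in the zone is a volunteer. The zone is unclaimed outside $F_j$, and
$$\Pr[F_j]\le2gp+\frac1g\sum_{k=1}^m q_k(1-p)^{|W_{k-1}|}.$$

We bound this in two ways. First, Lemma 5 with $s=m$ gives
$$\Pr[F_j]\le\frac{66}g+\frac{4n_j}{g^2}\le\frac{37n_j}{g^2}.$$

Second, let $s\ge0$ be the largest index with $|W_s|\le g^2/16$. By Lemma 5, the terms with $k\le s$ sum to at most $2+g/4$. The term with $k=s+1$, if present, is at most 1. There are at most $g$ further terms, each at most $(1-p)^{g^2/16}\le e^{-2}$. Thus
$$\Pr[F_j]\le\frac{67}g+\frac14+e^{-2}<\frac12.$$

The event $F_j$ depends only on $\ell_j,\pi_j,\rho_j$ and on which agents in zone $j$ of $G$ are volunteers. These events are therefore independent of each other and of the keeper of zone 0. Since $1-u\ge e^{-2u}$ for $0\le u\le1/2$, no zone is claimed with probability at least
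$$\frac12\prod_{j=1}^J\exp(-74n_j/g^2)\ge\frac12\exp(-1200n/h^2).$$
Lemma 2 completes the proof. ∎

## 5 Limits of Early Settlement

We now show that the rate $n/h^2$ cannot be improved, even by a mechanism that knows $n$. When a narrow network ends, the unspent money must go to its last $O(h)$ agents. Any one of them can secure her share by starting a new branch.

**Theorem 4.** *For all $h\ge1$ and $n\ge4$,*
$$\delta_h(n)\le\min\Big\{2\exp\Big(-\frac n{24h^2}\Big),\ \frac1{n-2}\Big\}.$$
*The first bound holds even if IR, BB, PIC, the delay and the margin are considered only on trees with at least two agents in each layer after $L_0$.*

*Proof.* A *comb of length $k$* hung from a vertex $u_0$ consists of new agents $u_1,v_1,\dots,u_k,v_k$, with edges from $u_{j-1}$ to $u_j$ and $v_j$. Let $T_0$ be a comb of length $2h$ hung from $S$. We construct trees $T_1,T_2,\dots$ in which every layer after $L_0$ has at least two agents, and each of the last $2h$ layers has exactly two.

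Let $\Delta$ be the depth of $T_s$. Let $U_s$ be the total reward of its last $2h$ layers, and $R_s$ that of its last $h$ layers. We obtain $T_{s+1}$ by hanging a comb of length $3h$ from an agent $x$ in the last $h$ layers. The new depth exceeds $\Delta+2h$, so the last $2h$ layers of $T_{s+1}$ contain only new agents. If $x$ has depth $l$, the delay condition preserves all rewards in layers up to $l-h$. We choose $x$ as follows.

- Suppose $R_s\le U_s/2$. Take $x$ in the last layer. The layers up to $\Delta-h$ keep their total of $1-R_s$. By IR and BB, $U_{s+1}\le R_s\le U_s/2$.
- Suppose $R_s>U_s/2$. The last $h$ layers contain $2h$ agents, so we can take $x$ with reward at least $U_s/(4h)$. Since $T_s$ is an $x$-cut of $T_{s+1}$, PIC gives her at least as much in $T_{s+1}$. The layers up to $\Delta-2h$ keep their total of $1-U_s$. By IR and BB, $U_{s+1}\le U_s-U_s/(4h)$.

In both cases $U_{s+1}\le(1-1/(4h))U_s$. Hence $U_s\le\exp(-s/(4h))$.

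The tree $T_s$ has $4h+6hs$ agents. The agent who invites its last layer receives at most $U_s$, so she loses at most $U_s$ by inviting nobody. For $n\ge4h$, take $s=\lfloor(n-4h)/(6h)\rfloor$. The margin is then at most
$$\exp\Big(-\frac n{24h^2}+\frac5{12h}\Big)\le2\exp\Big(-\frac n{24h^2}\Big).$$
For $n<4h$, the right-hand side exceeds 1, and the bound is trivial.

For the second bound, attach one leaf and a path of $n-1$ agents to $S$. Each of the $n-2$ inviting agents receives at least the margin, and the rewards sum to 1. ∎

*Proof of Theorem 1.* Put $\Lambda=\ln(1/\delta_h(n))$. Theorem 4 gives
$$\Lambda\ge\frac n{24h^2}-\ln2\qquad\text{and}\qquad\Lambda\ge\ln(n-2)\ge\max\Big\{\ln2,\ \frac{\ln n}2\Big\}.$$
Hence $2\Lambda\ge\max\{n/(24h^2),\ln n\}$, which is the lower estimate. The upper estimate follows from Theorem 3 when $h\ge4000$. When $2\le h<4000$, it follows from Theorem 2, since a mechanism of delay 2 also has delay $h$, and $n=O(n/h^2)$ in this range. ∎

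## 6 Practical Issues

### 6.1 Keeping the Unspent Budget

The exponential loss disappears if the sponsor may keep unspent money. Draw $\tau$ and $t$ as in the final contest, and list all edges leaving $L_\tau$, agent by agent in a random order. Let the agent whom the $t$-th edge leaves win, and let the sponsor win if there is no such edge. This mechanism has delay 1, and the argument of Lemma 2 gives it margin at least $n^{-6}$.

Theorem 3 shows that the exponential loss also disappears if the whole budget is spent and $h\ge\max\{4000,\sqrt n\}$. It is thus caused by requiring early settlement and exact budget balance together.

### 6.2 Protecting Ancestors

For networks without single-agent layers, the incentive argument in [11] uses the property that a descendant's propagation never harms an ancestor. With bounded delay, this property cannot be extended to all trees.

**Proposition 2.** *For every IR, BB and SPIC mechanism of finite delay $h$, there is a tree in which an agent's reward falls when one of her descendants invites a new agent.*

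*Proof.* Attach one leaf and a path of $h+1$ agents to $S$, and let the last agent on the path invite a newcomer. This preserves $G[h]$, so the reward of the leaf is unchanged. The inviter gains strictly, and the newcomer receives a nonnegative reward. By BB, an earlier agent on the path loses. ∎

## 7 Conclusions

For IR and budget balanced mechanisms on acyclic networks where the sponsor has at least two neighbours, strict propagation incentives require a delay of 2, and this delay suffices. At delay $h\ge2$, the optimal margin is $\exp(-\Theta(n/h^2+\log n))$. A delay of order $\sqrt{n/\log n}$ is therefore necessary and sufficient for inverse-polynomial incentives.

Several questions remain open. The constants in our two bounds are far apart, and we have not optimized the polynomial factor. We do not know whether the rewards of the zone scheme can be computed in polynomial time. Finally, our mechanisms address only the withholding of invitations, and we make no claim about false identities or collusion.
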